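# Optimal Representational Transfer for Matrix Completion from Two Entries per Source

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the completion of a noisy $p\times q$ target matrix with the help of source matrices whose singular subspaces lie within distance $h$ of a shared pair of low-dimensional subspaces. He et al. (2024) obtained a squared error of order $p\log p/N+h^2+1/n_0$, where $N$ and $n_0$ are the source and target sample sizes, provided that each source can be completed on its own and the sources are not too numerous. We attain $p/N+h^2+1/n_0$ with any number of sources, as few as two entries per source, and noise of finite variance. Combined with a target-only estimator, the method is minimax optimal, whereas one entry per source is useless in the worst case. With $K$ sources of size $n$, the rate is attained in polynomial time once $Kn^2\gtrsim pq$, and a low-degree lower bound gives evidence that this threshold is sharp. We also determine the dependence on a diverging noise level and, for large enough samples, on diverging ranks.

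## 1. Introduction

Transfer learning is most needed when data are scarce, and the related studies from which one hopes to borrow are often small too. We ask how small they can be in noisy matrix completion.

There is a target $\Theta_0$ and there are sources $\Theta_1,\dots,\Theta_K$, all in $\mathbb R^{p\times q}$ with $p\ge\max(q,2)$. In the scaling of Negahban and Wainwright (2012), we observe
$$y_{k,i}=\langle\Theta_k,X_{k,i}\rangle+(pq)^{-1/2}\xi_{k,i},\qquad i\in[n_k],\quad 0\le k\le K,\tag{1}$$
where $X_{k,i}$ is uniform on $\{e_ae_b^\top:a\in[p],b\in[q]\}$ and $\xi_{k,i}$ is centred noise. Write
$$N=\sum_{k\ge1}n_k,\qquad w_k=n_k/N,\qquad n_*=\min_{k\ge1}n_k .$$
Without sources, the benchmark squared error for a target of bounded rank is $p/n_0$. See Liu and Weng (2024) on removing the logarithm from the classical upper bounds.

### 1.1. Similarity metrics

If the differences $\Theta_k-\Theta_0$ are small, the samples can be pooled, and Liu et al. (2025) give minimax rates. A weaker requirement is that the matrices have similar singular subspaces. Jalan et al. (2025) and Zhao et al. (2026) transfer such information from one source, for completion with missing rows and columns and for multi-task regression respectively. Yang and Ma (2026) analyse completion when inexact subspaces are supplied in advance.

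Here the subspaces must be learned from many sources. For vector parameters, this problem is treated by Duchi et al. (2022), Niu et al. (2024) and Cai et al. (2026). Cao et al. (2023) recover the row space of a tall matrix from two entries per row. Vectorizing (1) to use these methods makes the ambient dimension $pq$, whereas we seek a rate governed by $p$.

The closest result for matrix parameters is due to Agterberg (2026). For fully observed symmetric matrices with an exactly common subspace and homoskedastic sub-Gaussian noise, he obtains the optimal rate above a computational threshold and a low-degree testing bound below it. Our threshold $Kn^2\asymp pq$ is the analogue of his. It is also the sampling level familiar from spectral methods for tensors and long matrices (Montanari and Sun, 2018; Xia et al., 2021; Stephan and Zhu, 2023).

### 1.2. Representational similarity

Let $U_k$ and $V_k$ contain the left and right singular vectors of $\Theta_k$, and let $r$ be the rank of $\Theta_0$. He et al. (2024) suppose that two subspaces $\operatorname{span}(U)$ and $\operatorname{span}(V)$, of bounded dimensions $p_0$ and $q_0$, contain $U_0$ and $V_0$. They also suppose that every source satisfies
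$$\|U_\perp^\top U_k\|_F\le h,\qquad \|V_\perp^\top V_k\|_F\le h.\tag{2}$$
Their method completes and debiases each source and then averages the estimated projections. Their Theorem 1 gives
$$\|\hat\Theta_0-\Theta_0\|_F^2=O_p\Big(\frac{rp\log p}{N}+h^2+\frac{p_0q_0}{n_0}\Big)\tag{3}$$
under sub-Gaussian noise, entrywise consistent preliminary estimators of all sources, and
$$n_*\gtrsim p\log^3p,\qquad K\lesssim\{N/(p\log p)\}^{1/2}.\tag{4}$$
Thus small sources are excluded. Moreover, for a common size $n$, condition (4) keeps the first term of (3) above the order $(p\log p/n)^2$, however many sources are available.

### 1.3. Contributions and notations

First, for bounded $p_0$ and $q_0$, we remove the logarithm from (3) and replace (4) by $n_*\ge2$. We need only finite variance and an averaged form of (2). No source is completed, and a bound on the entries replaces the assumption on preliminary estimators.

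Second, we prove a matching lower bound and show that $n_*\ge2$ cannot be relaxed. The bounds are explicit in the noise level, the ranks and the diversity of the sources. The final estimator does not need to know $h$, and it retains the target-only rate when the sources are misleading.

Third, we attain the same rate in polynomial time when $Nn_*\gtrsim pq$, which includes the whole range (4). For equal source sizes, we show that low-degree estimators fail below this threshold, up to a factor equal to their degree, unless the target sample is itself large.

We write $\mathbb O(p,t)$ for the $p\times t$ matrices with orthonormal columns, $P_W=WW^\top$, and $W_\perp$ for an orthonormal basis of the complement of $\operatorname{span}(W)$. The Euclidean norm is $\|\cdot\|$, and $\|\cdot\|_\infty$ is the largest absolute entry. For a matrix or tensor, $\|T\|_{\rm op}$ is the largest inner product of $T$ with a tensor product of unit vectors. Unless stated otherwise, $c$, $C$ and the constants in $\lesssim$ depend only on the constant $\kappa$ of Assumption 2.

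## 2. Oracle Transfer Learning Procedure

The procedure takes as inputs $r,p_0,q_0$ and the bounds $\nu\ge1$ and $\kappa$ of Section 3. Each observation gives an unbiased estimate $Z_{k,i}=pq\,y_{k,i}X_{k,i}$ of $\Theta_k$. Set
$$m=\lfloor\min(n_*,\nu^2p)/2\rfloor,\qquad \ell=2m,\qquad L=N/\ell .$$
Cut source $k$ into $\lfloor n_k/\ell\rfloor$ blocks of $\ell$ observations, discarding the remainder. For block $j$, let $\Theta_{(j)}$ be its source matrix, and let $Z_j$ and $Z_j'$ be the averages of the $Z_{k,i}$ over its two halves. Assign the blocks independently and uniformly to three folds $J_1,J_2,J_3$. For a fold $J$, define
$$\tilde\Sigma_U(W;J)=\frac1L\sum_{j\in J}Z_jP_WZ_j'^\top,\qquad \tilde\Sigma_V(W;J)=\frac1L\sum_{j\in J}Z_j^\top P_WZ_j'.$$

Products of independent parts of a task's sample are used by Duchi et al. (2022) and Niu et al. (2024). Projecting the other mode is the idea of tensor power iteration (Xia et al., 2021). When $h=0$, the columns of $E\tilde\Sigma_U(W;J)$ lie in $\operatorname{span}(U)$ for every $W$. A rough $W$ therefore reduces the variance without creating bias, and one matrix multiplication suffices, as in the range finder of Halko et al. (2011).

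**Algorithm 1.**

1. *Unbiased dataset.* Form the pairs $(Z_j,Z_j')$ and the folds.
2. *Pilot.* From $J_1$ and $J_2$, compute $\dot U\in\mathbb O(p,p_0)$ and $\dot V\in\mathbb O(q,q_0)$ by either method of Section 2.1.
3. *Subspace integration.* Choose $\hat U\in\mathbb O(p,p_0)$ and $\hat V\in\mathbb O(q,q_0)$ whose spans contain the columns of $\tilde\Sigma_U(\dot V;J_3)\dot U$ and $\tilde\Sigma_V(\dot U;J_3)\dot V$ respectively.
4. *Target estimation.* Compute the clipped mean of $\hat U^\top Z_{0,i}\hat V$, $i\in[n_0]$, with parameters $(M,\sigma)=(n_0,\nu)$. Let $\hat\Gamma$ be its best rank-$r$ approximation.

Return $\hat\Theta_0=\hat U\hat\Gamma\hat V^\top$.

### 2.1. Default implementation procedure

*Clipped mean.* We use a standard directional construction from robust mean estimation; see Lugosi and Mendelson (2019). Let $T_i$ be at most $M$ tensors of order two or four, whose mode dimensions sum to $d_T$. Let $\mathcal N$ consist of the tensor products of vectors from fixed $1/8$-nets of the unit spheres, chosen so that $|\mathcal N|\le17^{d_T}$. Let $[\cdot]_\tau$ denote clipping to $[-\tau,\tau]$, with $\tau=\sigma(M/d_T)^{1/2}$. The clipped mean is
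$$\hat T\in\arg\min_T\max_{x\in\mathcal N}\Big|\langle T,x\rangle-\frac1M\sum_i[\langle T_i,x\rangle]_\tau\Big|.$$
In Step 4, this is a linear program of bounded size if $p_0$ and $q_0$ are bounded.

*Exhaustive pilot.* Put $m_1=\min(m,\lceil\nu^2\rceil)$. In each block of $J_1$, form $\lfloor m/m_1\rfloor$ pairs of groups, all groups being disjoint and of size $m_1$. Each pair of group averages gives a tensor $\bar Z\otimes\bar Z'$. Let $\hat S$ be the clipped mean of these tensors, with $M=L\lfloor m/m_1\rfloor$ and $\sigma=\kappa^2+\nu^2/m_1$. Define
$$\hat\phi(x)=\max_{W\in\mathbb O(q,q_0)}\sum_{i=1}^{q_0}\langle\hat S,x\otimes We_i\otimes x\otimes We_i\rangle,$$
and take
$$\dot U\in\arg\min_{W\in\mathbb O(p,p_0)}\ \max_{\|x\|=1,\ W^\top x=0}\hat\phi(x).\tag{5}$$
If $p_0=p$, take $\dot U=I_p$. Define $\dot V$ by exchanging rows and columns. This pilot is not computationally efficient.

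*Convex pilot.* For an $s\times s$ matrix $A$, let $|A|_G=s^{-1}\max\sum_{a,b}A_{ab}\langle x_a,x'_b\rangle$, where the maximum is over unit vectors $x_a,x'_b$. Define
$$\Pi(A)\in\arg\min\{|A-\Sigma|_G:\ \Sigma=\Sigma^\top,\ \|\Sigma\|_\infty\le\nu^2/s\}.$$
This is a semidefinite program, since by duality $2s|A|_G$ is the least trace of a diagonal matrix dominating $\left(\begin{smallmatrix}0&A\\A^\top&0\end{smallmatrix}\right)$. The use of this norm for sparse data follows Guédon and Vershynin (2016).

Let $\dot V$ contain the leading $q_0$ eigenvectors of $\Pi\{\tilde\Sigma_V(I_p;J_1)\}$. Then let $\dot U$ contain the leading $p_0$ eigenvectors of $\Pi\{\tilde\Sigma_U(\dot V;J_2)\}$.

## 3. Oracle Theory

**Assumption 1.** The pairs $(X_{k,i},\xi_{k,i})$ are independent, and identically distributed within each study. Moreover, $E(\xi_{k,i}\mid X_{k,i})=0$ and
$$pq\langle\Theta_k,X_{k,i}\rangle^2+E(\xi_{k,i}^2\mid X_{k,i})\le\nu^2 .$$

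**Assumption 2.** The nonzero singular values of every $\Theta_k$ lie in $[1,\kappa]$, for a constant $\kappa\ge2$. The target has rank $r\ge1$.

**Assumption 3.** There are $U\in\mathbb O(p,p_0)$ and $V\in\mathbb O(q,q_0)$ with $\Theta_0=P_U\Theta_0P_V$. For some $h\ge0$, $g\in(0,1]$ and all unit $u\in\operatorname{span}(U)$,
$$\sum_{k\ge1}w_k\|U_\perp^\top U_k\|_F^2\le h^2,\qquad \sum_{k\ge1}w_k\|U_k^\top u\|^2\ge g^2 .$$
The same inequalities hold for $V$ and the $V_k$.

Apart from the bound on the entries, these conditions follow, after rescaling, from Assumptions 2–4 of He et al. (2024). That paper does not list an entry bound. However, it justifies its preliminary estimators by the incoherence conditions of Xia and Yuan (2021), which imply one. For the target, some such condition is unavoidable: if $\Theta_0=\pm e_1e_1^\top$ and $n_0=o(pq)$, its sign cannot be learned even when $U$ and $V$ are known.

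Put $d=p_0+q_0$ and $\omega=\nu^2/g^2$. Since $\operatorname{rank}(\Theta_k)\le\|\Theta_k\|_F^2\le\nu^2$, taking traces in Assumption 3 gives
$$1\le r\le\nu^2\le\omega,\qquad d\le2\omega.\tag{6}$$
Thus bounded $\omega$ describes the setting of (3). Define
$$\Delta=\frac{\omega p}{N}\Big(1+\frac{\omega d}{\ell}\Big),\qquad \mathcal R=r\Delta+\frac{h^2}{g^2}+\frac{\nu^2rd}{n_0}.$$

**Theorem 1 (Transfer from small sources).** *Under Assumptions 1–3, suppose that $n_*\ge2$ and $h\le g/(100\kappa)$. The following hold for a sufficiently large $C$.*

*(a) If $N\ge C\omega^2d^2p/\min(\ell,\nu^2)$, Algorithm 1 with the exhaustive pilot satisfies*
$$E\|\hat\Theta_0-\Theta_0\|_F^2\lesssim\mathcal R .$$

*(b) If $N\ge C\omega^6p(q/\ell+d)$, Algorithm 1 with the convex pilot satisfies*
$$E\|\hat\Theta_0-\Theta_0\|_F^2\lesssim\mathcal R+\frac{r\omega^6(p/\ell+d)}{N}.$$

**Corollary 1 (Bounded representation dimensions).** *Under Assumptions 1–3, suppose that $\omega$ is bounded, and allow constants to depend on its bound. For all $p,q,K,h,n_0$ and all $n_1,\dots,n_K\ge2$, the exhaustive pilot gives*
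$$E\|\hat\Theta_0-\Theta_0\|_F^2\lesssim\frac pN+h^2+\frac1{n_0}.\tag{7}$$
*If $Nn_*\ge Cpq$, the convex pilot gives (7) in polynomial time.*

For example, let $p=q$. With two entries per source, the target is estimated consistently as soon as $K/p\to\infty$, $n_0\to\infty$ and $h\to0$. With $Cp$ sources of size $p^{1/2}$, the risk is $O(p^{-1/2}+h^2+1/n_0)$ in polynomial time. In both cases, almost all rows of every source are unobserved.

For a lower bound, the sources must be able to cover the representation. We assume that there are sets $I_k\subseteq[p_0]$ and $I_k'\subseteq[q_0]$ of size $r$, and a number $\beta\ge1$, such that
$$\min_{i\in[p_0]}\sum_{k:\,i\in I_k}w_k\ge2g^2,\qquad \min_{i\in[q_0]}\sum_{k:\,i\in I_k'}w_k\ge2g^2,\qquad \sum_{k\ge1}w_k|I_k\cap[r]|\le\beta g^2r.\tag{8}$$
The last inequality always holds with $\beta=g^{-2}$. If $p_0=q_0=r$, then (8) holds for arbitrary sample sizes, with $g^2=1/2$ and $\beta=2$. For equal sample sizes and $Kr\ge p_0\ge q_0$, cyclic assignment gives (8) with $g^2=r/(4p_0)$ and $\beta=8$.

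Let $\mathfrak M$ be the minimax value of $E\|\hat\Theta-\Theta_0\|_F^2$ under Assumptions 1–3.

**Theorem 2 (Minimax lower bound).** *Suppose that $\nu\ge12r$, $p\ge2p_0$ and (8) holds. Put $\theta=\min\{1,r^2(\max_{k\ge1}n_k-1)/\nu^2\}$. With the convention $1/0=\infty$,*
$$\mathfrak M\gtrsim\frac1\beta\min\Big\{\frac{\omega rp}{\theta N}+\frac{h^2}{g^2}+\frac{\nu^2rd}{n_0},\ \frac{\nu^2rp}{n_0},\ r\Big\}.$$
*If the noise is restricted to be $\mathrm N(0,\nu^2/2)$ and independent of the design, the bound holds with $\theta$ replaced by $1$. Only matrices of rank $r$ are needed, and when $\beta=g^{-2}$ they can be taken to satisfy (2).*

When every source has one observation, $\theta=0$ and the bound is the target-only rate. Two observations are therefore the exact requirement in Corollary 1.

We next consider the condition $Nn_*\gtrsim pq$. Say that an estimator has *degree at most $D$* if each of its entries is a sum of functions, each depending on at most $D$ responses and arbitrarily on the entire design. This includes polynomials of degree $D$ in the responses, a common proxy for efficient methods (Schramm and Wein, 2022).

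**Theorem 3 (Low-degree lower bound).** *Let $\Theta_k=\epsilon_kuv^\top/(pq)^{1/2}$ for $0\le k\le K$, where the $\epsilon_k$ and the entries of $u$ and $v$ are independent uniform signs. Let the noise be independent $\mathrm N(0,1)$. Every estimator of degree at most $D$ satisfies*
$$E\|\hat\Theta-\Theta_0\|_F^2\ge1-C\Big(\frac{D}{pq}\sum_{k=0}^Kn_k^2\Big)^{1/2}.$$

These instances have $r=p_0=q_0=g=1$, $h=0$ and $\nu^2=2$, and the zero estimator has risk one. For equal source sizes, degree-$D$ estimators are thus asymptotically trivial when $n_0^2+Nn_*\ll pq/D$. Yet (7) tends to zero whenever $N\gg p$ and $n_0\to\infty$.

## 4. Non-Oracle Transfer Learning Procedure

The sources may be less informative than the target sample, and Assumption 3 may fail. Linear aggregation (Tsybakov, 2003) protects against both possibilities without a threshold parameter.

**Algorithm 2.** Assume $n_0\ge6$, and take three disjoint parts of the target sample, each of size $\lfloor n_0/3\rfloor$.

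1. *Transfer candidate.* Obtain $A_1$ from Algorithm 1, using the second part as the target sample.
2. *Target-only candidate.* In the exhaustive version, obtain $A_2$ by applying Step 4 of Algorithm 1 to the second part, with $\hat U=I_p$ and $\hat V=I_q$. In the convex version, obtain $A_2$ from Algorithm 1 with $p_0=q_0=r$, using the first part as the only source and the second as the target sample.
3. *Aggregation.* Project the average of the $Z_{0,i}$ over the third part onto the linear span of $A_1$ and $A_2$. Project the result onto the Frobenius ball of radius $\kappa r^{1/2}$, and call it $\check\Theta_0$.

**Theorem 4 (Protection against negative transfer).** *Suppose that the target satisfies Assumptions 1–2, and that the source data are independent of it but otherwise arbitrary. The exhaustive version satisfies*
$$E\|\check\Theta_0-\Theta_0\|_F^2\lesssim\min\Big\{E\|A_1-\Theta_0\|_F^2+\frac{\nu^2}{n_0},\ \frac{\nu^2rp}{n_0},\ r\Big\}.$$
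*So does the convex version, with a constant that also depends on $\nu$.*

**Corollary 2 (Minimax rates).** *Assume the conditions of Theorem 2 with bounded $\beta$, and let $n_*\ge2$ and $n_0\ge6$. Constants may depend on the quantities declared bounded.*

*(a) If $\omega$ is bounded, then*
$$\mathfrak M\asymp\min\Big\{\frac pN+h^2+\frac1{n_0},\ \frac p{n_0},\ 1\Big\}.$$

*(b) If $d$ and $1/g$ are bounded and all sources have size $n$, then*
$$\mathfrak M\asymp\min\Big\{\frac{\nu^2p}N+\frac{\nu^4p}{Nn}+h^2+\frac{\nu^2}{n_0},\ \frac{\nu^2p}{n_0},\ 1\Big\}.$$

*(c) If $\ell\ge\omega d$ and the conditions of Theorem 1(a) hold, then, with $r,d,\nu$ and $1/g$ all allowed to diverge,*
$$\mathfrak M\asymp\min\Big\{\frac{\nu^2rp}{Ng^2}+\frac{h^2}{g^2}+\frac{\nu^2r(p_0+q_0)}{n_0},\ \frac{\nu^2rp}{n_0},\ r\Big\}.$$

*Algorithm 2 attains these rates without knowing $g$ or $h$. In (a), it does so in polynomial time if $Nn_*\ge Cpq$.*

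The two source terms in (b) have the form found for vector regression by Niu et al. (2024) and Cai et al. (2026). Their dimension factor here is $p$, although each parameter has $pq$ entries.

## 5. Discussion

For bounded representation dimensions and noise level, the minimax rate does not depend on how the $N$ source observations are divided, provided that each source has two of them and the sources remain diverse. The division does affect our computational guarantees.

Several questions remain. Theorem 3 concerns a class of estimators and does not prove hardness for all polynomial-time algorithms. When $d$ or $1/g$ diverges, we do not claim that the sample size conditions of Theorem 1 are sharp, and our bounds need not match for $\ell<\omega d$. Since $\nu$ measures signal and noise together, the rates do not describe exact recovery as the noise vanishes. We have also taken the dimensions as known and have not studied numerical performance. All proofs follow in the supplementary material.

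## Supplementary Material

### S1. Preliminary lemmas

Write $Y=(pq)^{1/2}y$, so that $E(Y^2\mid X)\le\nu^2$. For every fixed matrix $A$,
$$E\langle Z_{k,i},A\rangle^2\le\nu^2\|A\|_F^2.\tag{S1}$$
If $\bar Z$ averages $n$ observations from study $k$, applying (S1) entry by entry gives
$$E\|A(\bar Z-\Theta_k)B\|_F^2\le\frac{\nu^2}{n}\|A\|_F^2\|B\|_F^2.\tag{S2}$$
Put $E_j=Z_j-\Theta_{(j)}$ and $E_j'=Z_j'-\Theta_{(j)}$. There are at most $L$ blocks, and $Lm=N/2$.

**Lemma 1.** *Suppose that the tensors in the clipped mean are independent, and that $E\langle T_i,x\rangle^2\le\sigma^2$ for all $x\in\mathcal N$. Let $\bar T=M^{-1}\sum_iET_i$. For $t\ge0$,*
$$\Pr\{\|\hat T-\bar T\|_{\rm op}>C(1+t)\sigma(d_T/M)^{1/2}\}\le2e^{-td_T}.$$
*In particular, $E\|\hat T-\bar T\|_{\rm op}^2\lesssim\sigma^2d_T/M$.*

*Proof.* Replacing the at most four factors by net points, one at a time, gives $\|T\|_{\rm op}\le2\max_{x\in\mathcal N}|\langle T,x\rangle|$. Hence, by the definition of $\hat T$,
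$$\|\hat T-\bar T\|_{\rm op}\le4\max_{x\in\mathcal N}\Big|\frac1M\sum_i[\langle T_i,x\rangle]_\tau-\langle\bar T,x\rangle\Big|.$$
Since $|z-[z]_\tau|\le z^2/\tau$, the bias at each $x$ is at most $\sigma^2/\tau=\sigma(d_T/M)^{1/2}$. By Bernstein's inequality, the deviation from the expectation is at most $\sigma(2y/M)^{1/2}+4\tau y/(3M)$ with probability at least $1-2e^{-y}$. Take $y=(3+t)d_T$ and use $|\mathcal N|\le e^{3d_T}$. Integrating the tail gives the moment bound. ∎

Let $\mathcal G$ be the event that, for each fold $J$ and all unit $u\in\operatorname{span}(U)$ and $v\in\operatorname{span}(V)$,
$$\frac1L\sum_{j\in J}\|\Theta_{(j)}^\top u\|^2\ge\frac{g^2}{12},\qquad \frac1L\sum_{j\in J}\|\Theta_{(j)}v\|^2\ge\frac{g^2}{12}.$$
Since $\lfloor n_k/\ell\rfloor\ge n_k/(2\ell)$, both left sides have expectation at least $g^2/6$.

We use the matrix Chernoff inequality (Tropp, 2012). If a sum of independent positive semidefinite $s\times s$ matrices, each of norm at most $R$, has expectation at least $\mu I$, then the sum is at least $\mu I/2$ except with probability $se^{-\mu/(8R)}$. We apply it to the summands $1\{j\in J\}U^\top\Theta_{(j)}\Theta_{(j)}^\top U$ and their analogues for $V$, with $R=\kappa^2$.

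Put $z=N/(\omega p)$. Then $Lg^2\ge z$, because $\ell\le\nu^2p$. By (6), either sample size condition of Theorem 1 gives $z\ge d^2$. Therefore
$$\Pr(\mathcal G^c)\le3d\,e^{-z/(48\kappa^2)}\lesssim1/z\le\Delta.\tag{S3}$$

In Lemmas 2–6 we assume $\kappa h\le g/100$ and condition on a fold assignment in $\mathcal G$. Statements about $U$ also hold for $V$, by transposition.

Say that $W\in\mathbb O(q,t)$ *overlaps* $V$ if $\|W^\top v\|\ge\|v\|/2$ for all $v\in\operatorname{span}(V)$. In that case, every $x\in\mathbb R^q$ satisfies
$$\|x\|\le2\|W^\top P_Vx\|+\|V_\perp^\top x\|\le2\|W^\top x\|+3\|V_\perp^\top x\|.\tag{S4}$$
Let $A_J(W)$ be the horizontal concatenation of the matrices $L^{-1/2}\Theta_{(j)}W$, $j\in J$. Then $E\tilde\Sigma_U(W;J)=A_J(W)A_J(W)^\top$.

**Lemma 2.** *For every $W\in\mathbb O(q,t)$, we have $\|U_\perp^\top A_J(W)\|_F\le\kappa h$. If $W$ overlaps $V$, then $\|A_J(W)^\top u\|\ge g\|u\|/8$ for all $u\in\operatorname{span}(U)$.*

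*Proof.* Source $k$ has at most $Lw_k$ blocks. Hence $L^{-1}\sum_j\|U_\perp^\top\Theta_{(j)}\|_F^2\le\kappa^2h^2$, and similarly for $\Theta_{(j)}V_\perp$. This proves the first claim.

For unit $u\in\operatorname{span}(U)$, apply (S4) to each $\Theta_{(j)}^\top u$. Minkowski's inequality gives $g/\sqrt{12}\le2\|A_J(W)^\top u\|+3\kappa h$, and the second claim follows. ∎

**Lemma 3.** *Let $\varphi$ be a seminorm on $\mathbb R^p$ such that $\varphi(x)\ge g\|x\|/8$ on $\operatorname{span}(U)$ and $\varphi(x)\le\kappa h\|x\|$ on its orthogonal complement. If $|\hat\phi-\varphi^2|\le g^2/2000$ on the unit sphere, then any solution $\dot U$ of (5) overlaps $U$.*

*Proof.* Let $x$ be a unit vector orthogonal to $\dot U$. Comparing $\dot U$ with $U$ in (5) gives $\varphi(x)^2\le\kappa^2h^2+g^2/1000\le(g/25)^2$. Thus
$$\frac g8\|P_Ux\|\le\varphi(P_Ux)\le\varphi(x)+\kappa h\le\frac g{20}.$$
Hence $\|U^\top\dot U_\perp\|_{\rm op}\le2/5$, so $\|\dot U^\top u\|^2\ge21/25$ for every unit $u\in\operatorname{span}(U)$. ∎

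### S2. The two pilots

**Lemma 4.** *Under the condition of Theorem 1(a), the exhaustive pilots overlap $U$ and $V$ except with probability $O(\Delta)$.*

*Proof.* By independence and (S1), the tensors $\bar Z\otimes\bar Z'$ satisfy the hypothesis of Lemma 1. Here
$$\bar T=S:=\frac1L\sum_{j\in J_1}\Theta_{(j)}\otimes\Theta_{(j)},\qquad \sigma\lesssim\frac{\nu^2}{m_1},\qquad M\ge\frac N{4m_1},\qquad 2p\le d_T\le4p.$$
Put $\lambda^2=Nm_1/(\omega^2d^2p)$. This is at least $C/2$, where $C$ is the constant in Theorem 1(a). We have $\sigma(d_T/M)^{1/2}\lesssim g^2/(d\lambda)$. Lemma 1, with $t$ a small multiple of $\lambda$, gives $d\|\hat S-S\|_{\rm op}\le g^2/2000$ except with probability
$$2e^{-cp\lambda}\lesssim\frac1{p^2\lambda^2}=\frac{\omega^2d^2}{Nm_1p}\le\frac{2\omega^2dp}{N\ell}\le2\Delta .$$
We used $d\le2p$ and $\ell/m_1\le p$.

Let $\varphi(x)=\max_{W\in\mathbb O(q,q_0)}\|A_{J_1}(W)^\top x\|$. This is a seminorm, and $|\hat\phi-\varphi^2|\le q_0\|\hat S-S\|_{\rm op}$ on the unit sphere. Lemma 2 verifies the remaining hypotheses of Lemma 3, with $W=V$ for the lower bound. The same argument applies to $\dot V$. ∎

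**Lemma 5.** *Under the condition of Theorem 1(b), the convex pilots overlap $U$ and $V$ except with probability $O\{\omega^6(p/\ell+d)/N\}$.*

*Proof.* Fix a fold $J$ and $W\in\mathbb O(q,t)$. Write $P=P_W$, $\tilde\Sigma=\tilde\Sigma_U(W;J)$, $\Sigma=E\tilde\Sigma$ and
$$\chi=\frac tm+\frac1q\sum_{b=1}^q\|Pe_b\|_1^2 .$$
We first show, without using $p\ge q$, that
$$N\ge C\omega^6p\chi\quad\Longrightarrow\quad\Pr\{\|\Pi(\tilde\Sigma)-\Sigma\|_{\rm op}>g^2/2000\}\lesssim\omega^6\chi/N.\tag{S5}$$

Define $|A|_\square=p^{-1}\max_{x,x'\in\{\pm1\}^p}x^\top Ax'$ and $\rho=|\tilde\Sigma-\Sigma|_\square$. Grothendieck's inequality gives $|A|_\square\le|A|_G\le2|A|_\square$ (Vershynin, 2018, Theorem 3.5.1).

*Step 1: the effect of one observation.* Let $(a_i,b_i,Y_i)$, $i\in[m]$, be the first half of block $j$. Let $z'=(pq)^{1/2}Y'e_{a'}e_{b'}^\top$ come from its second half. Then
$$|Z_jPz'^\top|_\square\le q|Y'|\cdot\frac1m\sum_{i=1}^m|Y_iP_{b_ib'}|.$$
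Condition on $b'$, and write the second moment of the average as its variance plus its squared mean. This gives
$$E|Z_jPz'^\top|_\square^2\le q\nu^2\sum_{b=1}^q\Big(\frac{\nu^2\|Pe_b\|^2}{mq}+\frac{\nu^2\|Pe_b\|_1^2}{q^2}\Big)=\nu^4\chi.\tag{S6}$$
The same bound holds with the halves exchanged.

*Step 2: the mean and variance of $\rho$.* For independent random matrices $A_i$, symmetrization and the sub-Gaussian maximal inequality over the $4^p$ pairs of sign vectors give
$$E\Big|\sum_i(A_i-EA_i)\Big|_\square\le4\Big(p\sum_iE|A_i|_\square^2\Big)^{1/2}.$$
Now decompose
$$\tilde\Sigma-\Sigma=\frac1L\sum_{j\in J}Z_jPE_j'^\top+\frac1L\sum_{j\in J}E_jP\Theta_{(j)}^\top .$$
Given the first halves, the first term is $2/N$ times a centred sum of at most $N/2$ independent matrices of the form in (S6). The second term is a conditional expectation of $L^{-1}\sum_jE_jPZ_j'^\top$, whose transpose has the law of the first term. Jensen's inequality therefore yields
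$$E\rho\le12\nu^2(p\chi/N)^{1/2}.$$
By (S6), resampling one observation changes $\rho$ by a quantity whose second moment is at most $16\nu^4\chi/N^2$. The Efron–Stein inequality gives $\operatorname{var}(\rho)\le8\nu^4\chi/N$.

*Step 3: passage to the operator norm.* Every row of $\Theta_{(j)}$ has squared norm at most $\nu^2/p$, so $\Sigma$ is feasible in the definition of $\Pi$. Hence the symmetric matrix $H=\Pi(\tilde\Sigma)-\Sigma$ satisfies
$$|H|_\square\le2|\tilde\Sigma-\Sigma|_G\le4\rho,\qquad \|H\|_\infty\le2\nu^2/p.$$
Suppose that $\lambda=\|H\|_{\rm op}>0$, and let $x$ be a unit vector with $Hx=\pm\lambda x$. Cauchy–Schwarz gives $\|x\|_\infty\le2\nu^2/(p^{1/2}\lambda)$. Therefore
$$\lambda=|x^\top Hx|\le p|H|_\square\|x\|_\infty^2\le16\nu^4\rho/\lambda^2.$$
It thus suffices that $\rho\le c\nu^2/\omega^3$, and Step 2 with Chebyshev's inequality proves (S5). This also shows that the program need only be solved to accuracy a small multiple of $\nu^2/\omega^3$.

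*Step 4: the two stages.* Apply the transpose of (S5) to $J_1$ with $W=I_p$. Then $\chi=p/m+1$, and the requirement $N\ge C\omega^6q\chi$ follows from the condition of Theorem 1(b). By the Courant–Fischer theorem, leading eigenvectors solve (5) when $\hat\phi$ is a quadratic form. Lemmas 2 and 3 therefore show that $\dot V$ overlaps $V$, outside the exceptional event in (S5).

Condition on such a $\dot V$, and apply (S5) to $J_2$ with $W=\dot V$. Now $\chi\le2q_0$, because $\|Pe_b\|_1^2\le q\|Pe_b\|^2$. Lemmas 2 and 3, with $\varphi(x)=\|A_{J_2}(\dot V)^\top x\|$, show that $\dot U$ overlaps $U$. Adding the two failure probabilities finishes the proof. ∎

### S3. Proofs of Theorem 1 and Corollary 1

**Lemma 6.** *Conditionally on pilots that overlap $U$ and $V$,*
$$E\|\Theta_0-P_{\hat U}\Theta_0P_{\hat V}\|_F^2\lesssim r\Delta+h^2/g^2.$$

*Proof.* The data in $J_3$ are independent of the pilots. Put
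$$A=A_{J_3}(\dot V),\qquad G=\dot U^\top A,\qquad F=\tilde\Sigma_U(\dot V;J_3)\dot U,$$
so that $EF=AG^\top$. The square matrix $U^\top\dot U$ has singular values at least $1/2$. For unit $x$, Lemma 2 therefore gives
$$\|G^\top x\|\ge\|A^\top P_U\dot Ux\|-\kappa h\ge g/16-g/100\ge g/20.$$
Hence $B=(GG^\top)^{-1}\dot U^\top\Theta_0$ is well defined. It has rank at most $r$, and
$$\|G^\top B\|_{\rm op}\le20\kappa/g,\qquad \|B\|_{\rm op}\le400\kappa/g^2.\tag{S7}$$
Let $R=\Theta_0-AG^\top B$. Since the columns of $FB$ lie in $\operatorname{span}(\hat U)$,
$$E\|(I-P_{\hat U})\Theta_0\|_F^2\le E\|\Theta_0-FB\|_F^2=\|R\|_F^2+E\|(F-EF)B\|_F^2 .$$

*Bias.* By construction, $\dot U^\top R=0$. Apply the analogue of (S4) for $\dot U$ to each column of $R$. Since $U_\perp^\top\Theta_0=0$,
$$\|R\|_F\le3\|U_\perp^\top R\|_F=3\|U_\perp^\top AG^\top B\|_F\le60\kappa^2h/g.$$

*Variance.* We have
$$(F-EF)B=\frac1L\sum_{j\in J_3}\Big(E_jP_{\dot V}Z_j'^\top\dot UB+\Theta_{(j)}P_{\dot V}E_j'^\top\dot UB\Big).$$
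The summands are independent and centred. Their two parts are uncorrelated, because the first has mean zero given $Z_j'$. Applying (S2) twice to the first part and once to the second bounds the second moment of summand $j$ by
$$\frac{\nu^2p}{m}\Big(\|\dot V^\top\Theta_{(j)}^\top\dot UB\|_F^2+\frac{\nu^2q_0}{m}\|B\|_F^2\Big)+\frac{\nu^2\kappa^2q_0}{m}\|B\|_F^2 .$$
Sum over $j$, and use (S7) and $m\le\nu^2p$. This gives
$$E\|(F-EF)B\|_F^2\le\frac{2\nu^2p}{N}\|G^\top B\|_F^2+\frac{2q_0}{N}\Big(\frac{\nu^4p}{m}+\nu^2\kappa^2\Big)\|B\|_F^2\lesssim r\Delta .$$

For $\hat V$, the same calculation has $q\le p$ in place of $p$ and $p_0$ in place of $q_0$. The lemma follows from
$$\|\Theta_0-P_{\hat U}\Theta_0P_{\hat V}\|_F^2\le\|(I-P_{\hat U})\Theta_0\|_F^2+\|\Theta_0(I-P_{\hat V})\|_F^2.\qquad∎$$

*Proof of Theorem 1.* Condition on $\hat U$ and $\hat V$. Let $\Gamma=\hat U^\top\Theta_0\hat V$, and let $\hat T$ be the clipped mean in Step 4. Since $\Gamma$ has rank at most $r$,
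$$\|\hat\Gamma-\Gamma\|_F^2\le2r\|\hat\Gamma-\Gamma\|_{\rm op}^2\le8r\|\hat T-\Gamma\|_{\rm op}^2.$$
Pythagoras' identity, (S1) and Lemma 1 give
$$E\|\hat\Theta_0-\Theta_0\|_F^2\le E\|\Theta_0-P_{\hat U}\Theta_0P_{\hat V}\|_F^2+C\nu^2rd/n_0.\tag{S8}$$
When $\mathcal G$ holds and both pilots overlap, apply Lemma 6. Otherwise the squared norm on the right is at most $\|\Theta_0\|_F^2\le\kappa^2r$. The probability of the latter case is bounded by (S3) together with Lemma 4 for part (a), or Lemma 5 for part (b). ∎

*Proof of Corollary 1.* By (6), the quantities $r,d,\nu$ and $1/g$ are bounded. Thus (S8) always bounds the risk by a constant. This proves (7) if $h>g/(100\kappa)$, or if $N$ is below any fixed multiple of $p$. Otherwise Theorem 1(a) applies.

Since $\ell\ge\min(n_*,p)/2$, we have $pq/\ell\le2pq/n_*+2p$. Hence Theorem 1(b) also applies if $Nn_*\ge Cpq$, and its additional term is $O(p/N)$. The convex version needs two semidefinite programs, a linear program of bounded size and standard matrix operations. ∎

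### S4. Proof of Theorem 2

*Packing.* Let $s\ge r$. At least half of the matrices $\Omega\in\{\pm1\}^{s\times r}$ satisfy $\|\Omega\|_{\rm op}\le C_0s^{1/2}$, for an absolute constant $C_0$ (Vershynin, 2018, Theorem 4.4.5). Among them, choose a maximal set $\mathcal W_s$ with pairwise Hamming distances above $sr/4$, starting from a pair $\pm\Omega$. By Hoeffding's inequality, a ball of that radius contains at most a fraction $e^{-sr/8}$ of the cube. Hence
$$\log|\mathcal W_s|\ge\max(\log2,\ sr/8-\log2)\ge sr/16.$$

If a family of at least two distributions has pairwise Kullback–Leibler divergences at most $1/16$ of its log-cardinality, every test has maximal error probability above an absolute constant (Tsybakov, 2009, Theorems 2.2 and 2.5). Consequently, a family of admissible models indexed by $\mathcal W_s$ yields
$$\mathfrak M\gtrsim\delta^2sr\quad\text{if}\quad\|\Theta_0(\Omega)-\Theta_0(\Omega')\|_F=\delta\|\Omega-\Omega'\|_F\ \text{ and }\ \mathrm{KL}\le sr/256\tag{S9}$$
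for all pairs. Each model may be replaced by a mixture of admissible models with the same target.

*Base configuration.* Partition $[p]$ into $p_0$ groups of size at least $\lfloor p/p_0\rfloor$, and let the columns of $Q$ be their normalized indicators. Put $U=QO$, where $O$ is the orthogonal discrete cosine matrix of order $p_0$. Since $\|O\|_\infty\le(2/p_0)^{1/2}$, we have $\|U\|_\infty\le2p^{-1/2}$. Construct $V$ in the same way. A set as a subscript will select columns. The base sources $U_{I_k}V_{I_k'}^\top$ satisfy the inequalities of Assumption 3, by (8).

Each group of rows has at least two elements. Pairing rows within groups gives $H\in\mathbb O(p,s)$ with columns of the form $(e_a-e_{a'})/\sqrt2$ and disjoint supports. It satisfies $H^\top U=0$ and $s\ge\max(p/3,r)$. For $\Omega\in\mathcal W_s$, set
$$U^\Omega=U+\delta[H\Omega,\ 0].$$
If $\delta^2\le c/p$, then
$$I\preceq(U^\Omega)^\top U^\Omega\preceq2I,\qquad U^\top U^\Omega=I,\qquad \|U^\Omega\|_\infty\le3p^{-1/2}.\tag{S10}$$

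All parameter matrices below have entries bounded by $8r(pq)^{-1/2}$. Since $\nu\ge12r$, Gaussian noise of variance $\nu^2/2$ satisfies Assumption 1. We use this noise unless stated otherwise. The divergence per observation is then $\|\Theta-\Theta'\|_F^2/\nu^2$.

*The target term.* Keep the base sources, and take
$$\Theta_0=(\tfrac32U_{[r]}+\delta Q\Omega)V_{[r]}^\top,\qquad \Omega\in\mathcal W_{p_0},\qquad \delta^2=c\min(\nu^2/n_0,1/p_0).$$
Its nonzero singular values lie in $[1,2]$, and the divergences are at most $4n_0\delta^2p_0r/\nu^2$. Apply (S9), and repeat with rows and columns exchanged. This gives
$$\mathfrak M\gtrsim\min(\nu^2rd/n_0,\ r).\tag{S11}$$

*The similarity term.* Keep the base sources. Take $\Theta_0=U^\Omega_{[r]}V_{[r]}^\top$, with shared left subspace $\operatorname{span}(U^\Omega)$ and
$$\delta^2=c\min\{h^2/(\beta g^2pr),\ \nu^2/n_0,\ 1/p\}.$$
The squared distance of $U_{I_k}$ from this subspace is at most
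$$\|U_{I_k}-U^\Omega_{I_k}\|_F^2=\delta^2s|I_k\cap[r]|.$$
By (8), its weighted average is at most $h^2$. If $\beta=g^{-2}$, each term is at most $h^2$.

For a unit vector $u=U^\Omega x$, (S10) gives $U^\top u=x$ and $\|x\|^2\ge1/2$. Hence $\sum_kw_k\|U_{I_k}^\top u\|^2\ge g^2$, and Assumption 3 holds. Only the target contributes to the divergences, so (S9) gives
$$\mathfrak M\gtrsim\min\{h^2/(\beta g^2),\ \nu^2rp/n_0,\ r\}.\tag{S12}$$

*The source term.* Take $\Theta_0=U^\Omega_{[r]}V_{[r]}^\top$ and $\Theta_k=U^\Omega_{I_k}V_{I_k'}^\top$, with $\delta^2\le c/p$ to be chosen. These sources lie exactly in the shared subspaces. For unit $u\in\operatorname{span}(U^\Omega)$, (S10) and (8) give
$$\sum_kw_k\|U_k^\top u\|^2\ge\frac12\sum_kw_k\|(U^\Omega_{I_k})^\top u\|^2\ge g^2\|(U^\Omega)^\top u\|^2\ge g^2.$$
The family is therefore admissible. It also satisfies
$$\sum_{k\ge1}n_k\|\Theta_k(\Omega)-\Theta_k(\Omega')\|_F^2\le4\delta^2sr\beta Ng^2.\tag{S13}$$

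To obtain the factor $\theta$, multiply each source by an independent uniform sign. Let its rescaled responses be $Y=\nu\zeta$, with $\zeta\in\{\pm1\}$ and the conditional mean required by (1). This is allowed by Assumption 1.

Consider one source of size $n$. Put $f(X)=(pq)^{1/2}\langle\Theta_k(\Omega),X\rangle/\nu$, and define $f'$ from $\Omega'$. Both are bounded by $\alpha=6r/\nu\le1/2$, and
$$\gamma^2:=E\{f(X)-f'(X)\}^2=\|\Theta_k(\Omega)-\Theta_k(\Omega')\|_F^2/\nu^2 .$$
Given the sign, the chi-squared divergence per observation is at most $2\gamma^2$. By convexity, the divergence between the two mixtures is at most $2n\gamma^2$.

If $\theta<1$, then $n\alpha^2\le37$ and a better bound holds. Relative to the uniform law on $(X_i,\zeta_i)_{i\le n}$, the mixture has density
$$\mathcal L_f=\frac12\sum_{\epsilon=\pm1}\prod_{i=1}^n\{1+\epsilon\zeta_if(X_i)\}=\sum_{|S|\text{ even}}\ \prod_{i\in S}\zeta_if(X_i).$$
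The arithmetic–geometric mean inequality gives $\mathcal L_f\ge(1-\alpha^2)^{n/2}\gtrsim1$. The terms for different $S\subseteq[n]$ are orthogonal. By telescoping, the products for $f$ and $f'$ over a set of size $t$ differ by at most $t\alpha^{t-1}\gamma$ in $L_2$. Bounding the divergence by the chi-squared divergence gives
$$\mathrm{KL}\lesssim\sum_{t\ge2}\binom nt t^2\alpha^{2t-2}\gamma^2\le2n(n-1)\alpha^2(1+\alpha^2)^n\gamma^2\lesssim\theta n\gamma^2.$$

In either case, (S13) bounds the total divergence, including the target, by $C\delta^2sr(n_0+\beta\theta Ng^2)/\nu^2$. With Gaussian sources, the same bound holds with $\theta=1$. Choose
$$\delta^2=c\min\{\nu^2/(n_0+\beta\theta Ng^2),\ 1/p\}.$$
Then (S9) gives
$$\mathfrak M\gtrsim\min\{\omega rp/(\beta\theta N),\ \nu^2rp/n_0,\ r\}.\tag{S14}$$
The largest of (S11), (S12) and (S14) is at least a constant multiple of the asserted bound. ∎

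### S5. Proof of Theorem 3

We construct a dual certificate in an orthogonal basis of the noise, following the general approach of Sohn and Wein (2025).

Index all observations by $i$, with study $k_i$ and position $(a_i,b_i)$. Put $x_i=\epsilon_{k_i}u_{a_i}v_{b_i}$, so that $Y_i=x_i+\xi_i$. Fix an entry $(a,b)$, and let $x_*=\epsilon_0u_av_b$ and $f=(pq)^{1/2}\hat\Theta_{ab}$. It suffices to prove the lower bound for $E(f-x_*)^2$ and then average over $(a,b)$.

*The certificate.* The variables $x_iY_i$ are independent $\mathrm N(1,1)$, and are independent of the design and of $(\epsilon,u,v)$. Condition on the design and on all $|Y_i|$, and write $E'$ for the conditional expectation. The signs $\eta_i=\operatorname{sign}(x_iY_i)$ are then independent of each other and of $(\epsilon,u,v)$, with means $\rho_i=\tanh|Y_i|$. The degree restriction gives an expansion
$$f=\sum_{|S|\le D}f_S\prod_{i\in S}x_i\eta_i .$$

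Call $S$ a *join* if $\prod_{i\in S}x_i=x_*$ identically in $(\epsilon,u,v)$. Then
$$E'(fx_*\mid\eta)=\sum_{S\text{ a join},\ |S|\le D}f_S\prod_{i\in S}\eta_i.\tag{S15}$$
Define
$$\mu(A)=\sum_{B\subseteq A}(-1)^{|A\setminus B|}1\{B\text{ contains a join}\},\qquad G=\sum_{|A|\le D}\mu(A)\prod_{i\in A}\frac{\rho_i(\eta_i-\rho_i)}{1-\rho_i^2}.$$
For a join $S$ with $|S|\le D$, independence and Möbius inversion give
$$E'\Big(G\prod_{i\in S}\eta_i\Big)=\Big(\prod_{i\in S}\rho_i\Big)\sum_{A\subseteq S}\mu(A)=\prod_{i\in S}\rho_i .$$
By (S15), it follows that $E'(fx_*)=E'(fx_*G)\le\{E'f^2+E'G^2\}/2$. Hence $E'(f-x_*)^2\ge1-E'G^2$.

The products in $G$ are orthogonal, and $|\mu(A)|\le2^{|A|}$. Also $E\{\rho_i^2/(1-\rho_i^2)\}=(e^2\cosh2-1)/2<14$. Since $\mu$ depends only on the design,
$$EG^2\le\sum_{|A|\le D}56^{|A|}\Pr\{\mu(A)\ne0\}.\tag{S16}$$

*Counting.* The empty set is not a join, so $\mu(\emptyset)=0$. If $\mu(A)\ne0$, every $i\in A$ belongs to a join contained in $A$, since otherwise the terms for $B$ and $B\cup\{i\}$ cancel. Therefore no source occurs exactly once in $A$. Moreover, after $(a,b)$ is adjoined to the positions in $A$, no row or column occurs exactly once.

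Let $\Lambda=\sum_{k=0}^Kn_k^2$ and $z=(t/\Lambda)^{1/2}$. Since $e^y-y\le e^{y^2}$, the number of sets of size $t$ in which no source occurs exactly once is at most
$$z^{-t}(1+z)^{n_0}\prod_{k\ge1}\{(1+z)^{n_k}-n_kz\}\le z^{-t}e^{n_0z+\Lambda z^2}\le e^{2t}(\Lambda/t)^{t/2}.$$

For a fixed such set, reveal the $t$ rows in order, after $a$. If no row occurs exactly once, at least $t/2$ of these draws repeat an earlier value. Each repeat has conditional probability at most $t/p$, so the event has probability at most $2^t(t/p)^{t/2}$. This bound holds trivially if $t>p$. The columns are independent of the rows and contribute $2^t(t/q)^{t/2}$. Thus (S16) gives
$$EG^2\le\sum_{t=1}^D\gamma^t,\qquad \gamma=224e^2\{D\Lambda/(pq)\}^{1/2}.$$
If $\gamma\le1/2$, the risk is at least $1-2\gamma$. If $\gamma>1/2$, that inequality is trivial. ∎

### S6. Proofs of Theorem 4 and Corollary 2

*Proof of Theorem 4.* Let $n'=\lfloor n_0/3\rfloor$, and condition on $A_1$ and $A_2$. Apply (S1) to an orthonormal basis of their span. The first projection then has risk at most
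$$\min_{i=1,2}\|A_i-\Theta_0\|_F^2+2\nu^2/n'.$$
The ball contains $\Theta_0$. Hence the second projection does not increase the loss, and it bounds the loss by $4\kappa^2r$.

In the exhaustive version, (S8) with $p+q$ in place of $d$ gives $E\|A_2-\Theta_0\|_F^2\lesssim\nu^2rp/n_0$.

In the convex version, the target used as its own source satisfies Assumption 3 with $g=1$ and $h=0$, and $N=n_*=n'$. If $n'\ge C(\nu,\kappa)p$, Corollary 1 bounds the risk of $A_2$ by a multiple of $p/n_0$. For smaller $n'$, the bound $4\kappa^2r$ suffices. ∎

*Proof of Corollary 2.* The lower bounds follow from Theorem 2. In (a) and (c), use $\theta\le1$. In (b), use $1/\theta\asymp1+\nu^2/n$.

For the upper bounds, apply Theorem 4. The risk of $A_1$ is bounded by Corollary 1 in (a), and by Theorem 1(a) in (c). In (b), we have $\ell\asymp\min(n,\nu^2p)$, so
$$\Delta\asymp\frac{\nu^2p}{N}\Big(1+\frac{\nu^2}{n}\Big)\asymp\frac{\omega^2d^2p}{N\min(\ell,\nu^2)}.$$
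If the conditions of Theorem 1(a) hold, that theorem gives the required bound. If they fail, then $\Delta+h^2\gtrsim1$, and the last two terms in Theorem 4 already give the asserted rate. ∎
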